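\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\uy}{\underline{y}}
\newcommand{\unu}{\underline{\nu}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\yld}{yield}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Thresholds for Finding a Subset of Non-Defective Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact leading constant, the number of nonadaptive group tests needed to find $L$ non-defective items among $N$ items of which $K$ are defective. Suppose that $K/N\to p_0\in[0,1)$, $L/(N-K)\to\alpha_0\in[0,1)$ and $\lambda\triangleq KL/(N-K)\to\infty$. Let the permitted error probability $\delta$ be bounded away from one, with $\log(1/\delta)=o(\lambda)$. For noiseless tests and for additive noise, the optimal number of tests is asymptotic to $\Psi(\alpha_0)\lambda$, where $\Psi$ is given by an explicit convex envelope. Under dilution noise it is asymptotic to $\lambda\log(\lambda/\delta)/C$, where $C$ is an explicit weighted average of relative entropies, maximized over the pool size. One of these two formulas holds for every model in which dilution is followed by a memoryless channel with finitely many outputs. The lower bounds are strong converses for all test designs and all decoders. The upper bounds use explicit designs with linear-time decoding. These results close the gaps between the upper and lower bounds of Sharma and Murthy.
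\end{abstract}

\section{Introduction}

Group testing examines a large population through tests on pools of items, where a test responds to the presence of defective items in its pool \cite{Dorfman,AJS}. The usual aim is to name the defective items. Sometimes all that is wanted is a supply of good ones: a radio needs a few free frequency bands, or a factory must fill one urgent order. Sharma and Murthy \cite{SM1} formalized this task. Among $N$ items, $K$ are defective, and the decoder must output $L$ items none of which is defective. This paper finds the smallest number of nonadaptive tests with which this can be done.

Related work: Consider the case where $L/(N-K)$ tends to a constant in $(0,1)$. The main group testing result of Sharma and Murthy \cite[Theorem~4]{SM1} is that $O(K\log(2+L/K))$ random Bernoulli tests suffice without noise or with additive noise. Under dilution noise their bound is larger by a factor of order $K$. Their companion paper \cite{SM2} gives efficient decoders that use $O(K\log K)$ tests in all three models. The lower bounds tabulated in \cite{SM1} have order $K/\log K$ without noise and under dilution, although the case $j=K$ of their Fano bound gives order $K$. They leave order-optimal bounds as an open problem.

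The complement of the output is a list that contains all defective items. Scarlett and Cevher \cite{SC} gave converse bounds for such lists. McMorrow and Scarlett \cite{MS} found the optimal noiseless rate for $K=\Theta(N^\theta)$ and lists of size $K^{1+o(1)}$, whereas our lists have size proportional to $N$. Sharp thresholds for recovering the defective set exactly are known without noise \cite{COGHL}, under symmetric noise for two random designs \cite{CS}, and for binary channels at constant prevalence \cite{HKSZ}. The expected number of items that lie in a negative noiseless test has been studied for two-stage testing \cite{MT,Ald2}, for doubly regular designs \cite{TTS}, and as a welfare objective \cite{Lock}. Calculations of that kind already point to the order $K$ in the noiseless case. To our knowledge, the optimal constant for finding $L$ non-defective items has not been determined in any of the three models, and under dilution the optimal order was also unknown.

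Our contributions are the following, where $\lambda=KL/(N-K)$.
\begin{enumerate}
\item Suppose that some outcome proves that a pool has no defective item, as in the noiseless and additive models. We show that the threshold is $\Psi(\alpha_0)\lambda$, with $\Psi$ defined in (\ref{eq:F}). For noiseless tests and $K=o(N)$, it equals $e\lambda$ when $\alpha_0\le 1/e$, and $rK/\log 2$ when $\alpha_0=1-2^{-r}$ for an integer $r\ge1$.
\item For every other channel, including dilution and symmetric noise, we show that the threshold at error probability $\delta$ is $\lambda\log(\lambda/\delta)/C$, with $C$ defined in (\ref{eq:C}).
\item We prove a non-asymptotic lower bound on the error probability, by comparing populations with $K-1$ and $K$ defective items. It gives both strong converses, for arbitrary designs.
\end{enumerate}
The results need no assumption on the growth of $K$ beyond $\lambda\to\infty$ and $K/N\to p_0<1$, and they allow $L=o(N)$.

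Several ingredients come from earlier work. The use of a correlation inequality, with each test charged equally to the items in its pool, follows M\'ezard and Toninelli \cite{MT} and Aldridge \cite{Ald1,Ald2}. Pooling along the lines of a multidimensional array is classical \cite{BMS}. From Hintze, Krieg, Scheftelowitsch and Zhu \cite{HKSZ} we take the idea of spending a few tests on preliminary estimates that stand in for a genie. They and \cite{COGHL} also discard large pools and heavily tested items in their converses, as we do. Theorem~\ref{thm:oneshot} is in the spirit of the information-spectrum converse \cite{VH}.

Section~\ref{sec:setup} gives the model and defines the two constants. Sections~\ref{sec:suff} and~\ref{sec:nec} state the upper and lower bounds, and Section~\ref{sec:gt} combines and evaluates them. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes. Three auxiliary lemmas are proved in the Appendix.

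\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\I\{\cdot\}$ for an indicator, and $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural and $0^0=1$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $Z=o_P(x)$ if $Z/x\to0$ in probability. Implied constants may depend on all fixed parameters.

\section{Problem Setup}\label{sec:setup}

The defective set $S$ is uniform among the $K$-subsets of $[N]$. A design is a list of $M$ pools (subsets of $[N]$), fixed in advance, with repetitions allowed. A set of items is \emph{clean} if it is disjoint from $S$.

Fix $u\in[0,1)$ and two distinct distributions $V_0,V_1$ on a finite set $\mathcal Y$. Given $S$, the outcomes $\uy=(Y_1,\dots,Y_M)$ are independent, and a pool with $j$ defective items gives an outcome with law
\begin{equation}\label{eq:model}
W_j\triangleq u^jV_0+(1-u^j)V_1 .
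\end{equation}
In words, each defective item escapes each test with probability $u$, and the resulting Boolean outcome passes through the channel $(V_0,V_1)$. The group testing model of \cite{SM1,SM2} (see also \cite{AS}), with dilution probability $u$ and additive noise probability $q<1$, is the case
\begin{equation}\label{eq:SMmodel}
\mathcal Y=\{0,1\},\qquad V_0(1)=q,\qquad V_1(1)=1,\qquad\text{so that}\quad W_j(0)=(1-q)u^j .
\end{equation}
We will often use the identity
\begin{equation}\label{eq:step}
W_{j+1}=uW_j+(1-u)V_1 .
\end{equation}

A decoder maps $\uy$ to an $L$-subset $A(\uy)$ of $[N]$. Its error probability is $P_e\triangleq\PP(A(\uy)\cap S\ne\emptyset)$. Let $M^*(\delta)$ be the least $M$ for which some design and decoder have $P_e\le\delta$. Randomization does not change $M^*(\delta)$, since the random choices can be fixed at their best value. Throughout, the channel is fixed and
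\begin{equation}\label{eq:regime}
p\triangleq\frac KN\to p_0\in[0,1),\qquad \alpha\triangleq\frac{L}{N-K}\to\alpha_0\in[0,1),\qquad \lambda\triangleq\alpha K=\frac{pL}{1-p}\to\infty .
\end{equation}

Call an outcome $y$ \emph{conclusive} if $W_1(y)=0$, and put
\[
\kappa\triangleq W_0(\{y:W_1(y)=0\}).
\]
If $\kappa>0$, then $u=0$ by (\ref{eq:step}), and a conclusive outcome proves that its pool is clean. In the model (\ref{eq:SMmodel}), $\kappa=1-q$ if $u=0$, and $\kappa=0$ if $u>0$.

We measure a pool by its \emph{load}, the expected number of defective items in it. The set $\mathcal N$ of limiting loads, and a variable $G_\nu$ for each $\nu\in\mathcal N$, are defined by
\[
\begin{array}{lll}
\mathcal N=(0,\infty), & G_\nu\sim\Poi(\nu), &\text{if }p_0=0,\\
\mathcal N=\{p_0,2p_0,3p_0,\dots\},\quad & G_\nu\sim\Bin(\nu/p_0-1,\,p_0),\quad &\text{if }p_0>0.
\end{array}
\]
Thus $G_\nu$ counts the defective items that share a pool with a given item. Put $a(\nu)\triangleq\PP(G_\nu=0)$. We can now define the two constants.

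When $\kappa>0$, a \emph{profile} is a finite, possibly empty, list $\unu=(\nu_1,\dots,\nu_r)$ of elements of $\mathcal N$. It describes the pools that contain one item. Define
\[
\cost(\unu)\triangleq\sum_{j=1}^r\frac1{\nu_j},\qquad \yld(\unu)\triangleq1-\prod_{j=1}^r\bigl(1-\kappa a(\nu_j)\bigr),
\]
and, for $x\in[0,1)$,
\begin{equation}\label{eq:F}
F(x)\triangleq\inf\{\E\cost(\unu):\E\yld(\unu)\ge x\},\qquad \Psi(x)\triangleq F(x)/x .
\end{equation}
The infimum is over random profiles with finitely many values, and $\Psi(0)$ is the limit at $0$.

\begin{lemma}\label{lem:F}
Let $\kappa>0$.
\begin{enumerate}[(a)]
\item $\Psi$ is positive, finite, nondecreasing and continuous on $[0,1)$. If $\nu_*$ maximizes $\nu a(\nu)$ on $\mathcal N$, then $\Psi(x)=1/(\kappa\nu_*a(\nu_*))$ for $x\le\kappa a(\nu_*)$.
\item If $p_0=0$, then $F$ is the lower convex envelope of the point $(0,0)$ and the curves
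\[
x\mapsto r\Big/\log\frac{\kappa}{1-(1-x)^{1/r}},\qquad 0<x<1-(1-\kappa)^r,\quad r=1,2,\dots
\]
\item If $p_0=0$ and $\kappa=1$, then $F(x)\ge(\log2)^{-2}\log\frac1{1-x}$, with equality at $x=1-2^{-r}$, $r=1,2,\dots$
\end{enumerate}
\end{lemma}

When $\kappa=0$, let $\ell_j(y)\triangleq\log(W_j(y)/W_{j+1}(y))$, with $\ell_j(y)=-\infty$ if $W_j(y)=0$. Define
\begin{equation}\label{eq:C}
D_j\triangleq D(W_j\|W_{j+1}),\qquad C\triangleq\sup_{\nu\in\mathcal N}\ \nu\,\E D_{G_\nu}.
\end{equation}
In both cases we put $\theta\triangleq\max\{u,1/2\}$.

\begin{lemma}\label{lem:channel}
Let $\kappa=0$. There is a constant $B>0$ such that, for all $j\ge0$:
\begin{enumerate}[(a)]
\item $\ell_j(y)\le B$ for all $y$;
\item $D_{j+1}\le D_j\le B\theta^j$ and $\E_{W_j}\ell_j^2\le B\theta^j$;
\item $\E_{W_k}e^{\ell_j}\le1$ for every $k\ge j+1$.
\end{enumerate}
Moreover, $0<C<\infty$.
\end{lemma}

\section{Sufficient Number of Tests}\label{sec:suff}

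Both schemes test only the first $n\triangleq\lceil\alpha N/x\rceil$ items, where $x\in(\alpha_0,1)$ is a constant. These items are split into \emph{bundles} of $b$ items, which are always tested together. If $p_0>0$, we take $b=1$ and $\omega=p_0$. If $p_0=0$, we fix a small $\omega>0$ and take $b=\lceil\omega/p\rceil$. In either case
\begin{equation}\label{eq:sizes}
bp\to\omega,\qquad \frac nb=(1+o(1))\frac{\lambda}{x\omega},\qquad n(1-p)=(1+o(1))\frac Lx .
\end{equation}
Bundling gives up the good items that share a bundle with a defective one. In return there are only $O(\lambda)$ unknowns, however large $N/K$ is.

The bundles are arranged in disjoint \emph{blocks} of bounded size, and $O(1)$ leftover bundles are ignored. A block is an array $[s_1]\times\dots\times[s_r]$ of bundles. A \emph{line} in direction $j$ is obtained by fixing all coordinates but the $j$th, and lines in different directions are counted separately even if they are singletons. Each bundle lies on $r$ lines, which are otherwise disjoint.

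The decoder \emph{accepts} or rejects each bundle using only the tests in its block. It outputs $L$ items from accepted bundles, or an arbitrary $L$-set if there are too few.

\subsection{Decoding Scheme 1: Look for a Conclusive Outcome}

Let $\kappa>0$, and fix a random profile. To a profile $\unu$ of probability $w$ we assign $\lfloor wn/(b\prod_js_j)\rfloor$ blocks with sides $s_j=\lceil\nu_j/\omega\rceil$. A block for the empty profile is one untested bundle.
\begin{itemize}
\item Test every line once.
\item Accept a bundle if some line through it gives a conclusive outcome.
\end{itemize}
For noiseless tests this is the usual rule of clearing the items in negative pools \cite{AJS}.

\begin{theorem}\label{thm:suff1}
Let $\kappa>0$ and $\epsilon>0$. There are a constant $c>0$ and a choice of parameters such that, for all large $N$, Scheme~1 has
\[
M\le(1+\epsilon)\,\Psi(\alpha_0)\,\lambda\qquad\text{and}\qquad P_e\le e^{-c\lambda}.
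\]
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{sec:pf1}.

\subsection{Decoding Scheme 2: Accumulate Log-Likelihood Ratios}

Let $\kappa=0$, and put $\tau\triangleq\log(\lambda/\delta)$. All blocks have the shape $[s]^r$. The other parameters are positive integers $h,T_0,T$ and a number $\eta\in(0,1)$. Fix $\mathcal Y_0\subset\mathcal Y$ with $V_0(\mathcal Y_0)>V_1(\mathcal Y_0)$.
\begin{enumerate}
\item Test every bundle alone $T_0$ times, and test every line $T$ times.
\item For each bundle $v$, compute the fraction of its $T_0$ individual outcomes that lie in $\mathcal Y_0$. Let $\hat X_v$ be a value $j\in\{0,\dots,h\}$ for which $W_j(\mathcal Y_0)$ is nearest to this fraction.
\item For each line $\mathcal L$ through $v$, put $\hat J(\mathcal L,v)\triangleq\sum_{w\in\mathcal L\setminus\{v\}}\hat X_w$. Accept $v$ if
\begin{equation}\label{eq:score}
\sigma_v\triangleq\sum_{\mathcal L\ni v:\ \hat J(\mathcal L,v)<h}\ \ \sum_{\text{tests $t$ of }\mathcal L}\ell_{\hat J(\mathcal L,v)}(Y_t)\ \ge\ (1+2\eta)\tau .
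\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:suff2}
Let $\kappa=0$ and $\epsilon>0$. There is a constant $c>0$ such that, for all large $N$ and all $\delta\in[e^{-c\lambda},1)$, Scheme~2 with suitable parameters has
\[
M\le(1+\epsilon)\,\frac{\lambda\log(\lambda/\delta)}{C}\qquad\text{and}\qquad P_e\le\delta .
\]
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{sec:pf2}.

In both schemes a test involves a bounded number of bundles, so decoding takes $O(M+L)$ arithmetic operations. If the items are first permuted at random, the error bounds hold for every fixed defective set of size $K$.

\section{Necessary Number of Tests}\label{sec:nec}

Fix any design. Let $\PP_k$ and $\E_k$ refer to the experiment in which $S$ is a uniform $k$-subset of $[N]$. For $i\notin S$ and real $z$, define
\[
\Lambda_i\triangleq\frac{P(\uy\mid S\cup\{i\})}{P(\uy\mid S)},\qquad N_z\triangleq\bigl|\{i\notin S:\Lambda_i<e^{-z}\}\bigr| .
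\]
So $N_z$ counts the good items with more than $z$ nats of evidence in their favor, as judged by a genie who knows the status of all other items. The next bound says that about $L$ items need about $\log(\lambda/P_e)$ nats each. It holds for all $K\ge1$ and $1\le L\le N-K$.

\begin{theorem}\label{thm:oneshot}
For every design, decoder, real $z$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:oneshot}
P_e\ \ge\ \frac{\eta\lambda e^{-z}}{4}\Bigl[(1-p)(1-P_e)-\PP_{K-1}\bigl(N_z>(1-\eta)L\bigr)\Bigr].
\end{equation}
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{sec:pf3}.

Bounding $N_z$ for an arbitrary design shows that both schemes are asymptotically optimal.

\begin{theorem}\label{thm:nec}
Let $\epsilon\in(0,1)$, and consider any sequence of designs and decoders.
\begin{enumerate}[(a)]
\item If $\kappa>0$ and $M\le(1-\epsilon)\Psi(\alpha_0)\lambda$, then $P_e\to1$.
\item Let $\kappa=0$, and let $\delta=\delta_N\in(0,1)$ satisfy $\limsup\delta<1$. If $M\le(1-\epsilon)\lambda\log(\lambda/\delta)/C$, then $P_e>\delta$ for all large $N$.
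\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{sec:pf4}.

Part (b) applies to every constant $\delta<1$, so it is a strong converse. It also places no limit on how fast $\delta$ may decay.

\section{Finding Non-Defective Items with the Fewest Tests}\label{sec:gt}

Theorems~\ref{thm:suff1}, \ref{thm:suff2} and \ref{thm:nec} together give our main result.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:model}) and (\ref{eq:regime}). If $\limsup\delta<1$ and $\log(1/\delta)=o(\lambda)$, then
\[
M^*(\delta)=(1+o(1))\times
\begin{cases}
\Psi(\alpha_0)\,\lambda, & \kappa>0,\\[1mm]
\lambda\log(\lambda/\delta)/C, & \kappa=0 .
\end{cases}
\]
\end{theorem}

Table~\ref{tab} compares this with \cite{SM1,SM2}. We note several consequences.

\begin{table}[t]
\centering
\caption{Number of tests in the model (\ref{eq:SMmodel}), for fixed $\alpha_0\in(0,1)$ and fixed $\delta$.}
\label{tab}
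\begin{tabular}{|l|l|l|l|}\hline
 & Necessary \cite{SM1} & Sufficient \cite{SM1,SM2} & Threshold (Theorem~\ref{thm:main})\\\hline
No noise & $\Omega(K)$ & $O(K\min\{\log(eN/K),\log K\})$ & $F(\alpha_0)K$, with $\kappa=1$\\\hline
Additive noise & $\Omega(K)$ & $O(K\min\{\log(eN/K),\log K\})$ & $F(\alpha_0)K$, with $\kappa=1-q$\\\hline
Dilution noise & $\Omega(K)$ & $O(K\log K)$ & $(\alpha_0/C)\,K\log K$\\\hline
\end{tabular}
\end{table}

\begin{enumerate}[(a)]
\item \emph{Noiseless tests.} Let $K=o(N)$. By Lemma~\ref{lem:F}, $M^*\sim eKL/N$ if $\alpha_0\le1/e$, and $M^*\sim rK/\log2$ if $\alpha_0=1-2^{-r}$. The bound of \cite[Theorem~4]{SM1}, divided by $K$, diverges when $K=o(N)$ and $\alpha_0>0$. At constant prevalence the gain is a constant factor. For $\alpha_0=1/2$ and $p_0=1/101$, that bound is about $27.4K$, while the profile consisting of one pool of $70$ items gives $F(1/2)\le101/70<1.45$.

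\item \emph{Additive noise.} If $K=o(N)$ and $\alpha_0\le(1-q)/e$, then $M^*\sim e\lambda/(1-q)$. Lemma~\ref{lem:F}(b) gives the constant for all larger $\alpha_0$.

\item \emph{Dilution noise.} If $u>0$ and $K=o(N)$, then
\[
C=\max_{\nu>0}\ \nu e^{-\nu}\sum_{j\ge0}\frac{\nu^j}{j!}\,d\bigl((1-q)u^j\,\big\|\,(1-q)u^{j+1}\bigr),
\]
where $d$ is the binary relative entropy. For example, $C\approx0.33$ when $u=1/2$ and $q=0$. Any fixed $u>0$ raises the order of $M^*$ from $\lambda$ to $\lambda\log(\lambda/\delta)$.

\item \emph{The quadratic dilution bound.} For $\alpha_0,p_0>0$, the dilution bound of \cite[Theorem~4]{SM1} uses $O(K^2)$ tests and gives $P_e=e^{-\Omega(K)}$. Sharma and Murthy regarded this number as conservative. Theorem~\ref{thm:nec}(b) shows that $\Omega(K^2)$ tests are necessary for so small an error probability.

\item \emph{Output noise.} If $u=0$ and $\kappa=0$, then $D_j=0$ for $j\ge1$, so $C=D(V_0\|V_1)\max_\nu\nu a(\nu)$. For $K=o(N)$ and a binary symmetric channel with crossover probability $\rho\in(0,1/2)$,
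\[
M^*(\delta)\sim\frac{e\,\lambda\log(\lambda/\delta)}{(1-2\rho)\log\frac{1-\rho}{\rho}} .
\]
Nonadaptive exact recovery at constant prevalence is governed by the Chernoff information of the channel \cite{HKSZ}. The larger exponent $D(V_0\|V_1)$ appears here because the decoder may reject a small constant fraction of the good items.
\end{enumerate}

\section{Proofs of the Main Results}\label{sec:proofs}

We use four standard inequalities. The first three can be found in \cite{BLM}.
\begin{itemize}
\item \emph{Hoeffding.} If $Z$ is a sum of independent variables with ranges of lengths $c_i$, then $\PP(Z-\E Z\ge t)$ and $\PP(Z-\E Z\le-t)$ are each at most $\exp(-2t^2/\sum c_i^2)$ for $t>0$.
\item \emph{Efron--Stein.} If $Z$ is a function of independent bits with means $p_i$, and changing bit $i$ changes $Z$ by at most $c_i$, then $\Var Z\le\sum p_ic_i^2$.
\item \emph{Harris.} Increasing events $E_1,\dots,E_r$ determined by independent bits satisfy $\PP(\bigcap E_j)\ge\prod\PP(E_j)$.
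\item \emph{Le Cam} \cite{LeCam}. The total variation distance between $\Bin(m,p)$ and $\Poi(mp)$ is at most $mp^2$.
\end{itemize}
By the \emph{independent prior} we mean that each item is defective with probability $p$, independently of the others. The next lemma reduces the supply of accepted items to a calculation under this prior.

\begin{lemma}\label{lem:supply}
Consider either scheme, with $x$, $\omega$ and the block shapes fixed, and let $\gamma>0$. There is a constant $c>0$, depending only on these data and $p_0$, with the following property for all large $N$. If the expected number of accepted items under the independent prior is at least $(1+\gamma)L$, then
\[
\PP_K(\text{fewer than $L$ items are accepted})\le e^{-2c\lambda}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:suff1}: Sufficient Number of Tests, $\kappa>0$}\label{sec:pf1}

By Lemma~\ref{lem:F}(a), there is $x_1\in(\alpha_0,1)$ with $\Psi(x_1)<(1+\epsilon)\Psi(\alpha_0)$. Choose $x\in(\alpha_0,x_1)$ so close to $x_1$ that $F(x_1)<(1+\epsilon)x\Psi(\alpha_0)$. Then choose a random profile with
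\[
\E\yld(\unu)\ge x_1,\qquad \E\cost(\unu)<(1+\epsilon)x\Psi(\alpha_0).
\]
If $p_0=0$, take $\omega$ so small that $e^{-\omega}x_1>x$.

A block for the profile $\unu$ has $\sum_j1/s_j\le\omega\cost(\unu)$ lines per bundle. By (\ref{eq:sizes}),
\[
M\le\frac nb\,\omega\,\E\cost(\unu)=(1+o(1))\frac\lambda x\,\E\cost(\unu),
\]
which is at most $(1+\epsilon)\Psi(\alpha_0)\lambda$ for large $N$.

The lines through a bundle are disjoint outside it. So under the independent prior the bundle is accepted with probability
\[
(1-p)^b\Bigl[1-\prod_j\bigl(1-\kappa(1-p)^{b(s_j-1)}\bigr)\Bigr].
\]
If $p_0>0$, this tends to $(1-p_0)\yld(\unu)$. If $p_0=0$, its limit is at least $e^{-\omega}\yld(\unu)$, because $(s_j-1)\omega\le\nu_j$. By (\ref{eq:sizes}) and the choice of $x$ and $\omega$, the expected number of accepted items is at least $(1+\gamma)L$ for some fixed $\gamma>0$ and all large $N$. Accepted bundles are always clean, so Lemma~\ref{lem:supply} completes the proof.\hfill$\blacksquare$

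\subsection{Proof of Theorem~\ref{thm:suff2}: Sufficient Number of Tests, $\kappa=0$}\label{sec:pf2}

All estimates below are uniform in $\delta$, since $\tau\ge\log\lambda\to\infty$. Let $X_v$ be the number of defective items in bundle $v$.

\emph{Parameters.} Take $\eta\in(0,1)$ so small that $x\triangleq(1-\eta)^3>\alpha_0$ and
\begin{equation}\label{eq:eta}
\frac1x\Bigl(\eta+\frac{(1+\eta)^2(1+3\eta)}{C}\Bigr)<\frac{1+\epsilon}{C}.
\end{equation}
If $p_0=0$, put $\omega=\eta$. Choose $\nu\in\mathcal N$ and $h\ge1$ such that
\[
\bar D\triangleq\E\bigl[D_{G_\nu}\I\{G_\nu<h\}\bigr]\qquad\text{satisfies}\qquad\nu\bar D\ge\frac{C}{1+\eta}.
\]
If $u=0$ we take $h=1$, which is possible because $D_j=0$ for $j\ge1$. Put $s=\lceil\nu/\omega\rceil$ and $T_0=\lceil\eta\omega\tau\rceil$.

The sequence $W_j(\mathcal Y_0)$ is nonincreasing in $j$, and strictly decreasing for $0\le j\le h$. By Hoeffding's inequality there is a constant $g>0$ such that, for every $S$ and $v$,
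\begin{equation}\label{eq:est}
\PP\bigl(\hat X_v\ne\min\{X_v,h\}\mid S\bigr)\le2e^{-gT_0}.
\end{equation}
Put $k=\lceil2/(g\eta\omega)\rceil$. None of these choices depends on $r$. Finally, fix $r$ so large that
\begin{equation}\label{eq:r}
\frac{Bk(1+\eta)(1+3\eta)}{r\bar D}<\eta,\qquad \frac{(1+\eta)^2D_0^2}{r\eta^2\bar D^2}\le\eta,
\end{equation}
and put $T=\lceil(1+\eta)(1+3\eta)\tau/(r\bar D)\rceil$. Then $BkT\le\eta\tau$ for large $N$.

\emph{Number of tests.} By (\ref{eq:sizes}),
\[
M\le\frac nb\Bigl(T_0+\frac{rT}{s}\Bigr)=(1+o(1))\frac{\lambda\tau}{x}\Bigl(\eta+\frac{(1+\eta)(1+3\eta)}{s\omega\bar D}\Bigr).
\]
Since $s\omega\bar D\ge\nu\bar D\ge C/(1+\eta)$, the required bound follows from (\ref{eq:eta}).

\emph{Acceptance of a defective item.} Condition on any $S$, and let $X_v\ge1$. Call a line through $v$ \emph{spoiled} if it contains a bundle $w\ne v$ with $\hat X_w>X_w$. The $r$ lines are spoiled independently, each with probability at most $2se^{-gT_0}$ by (\ref{eq:est}). The probability that at least $k$ are spoiled is therefore at most
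\[
(2rs)^ke^{-kgT_0}\le(2rs)^ke^{-2\tau}.
\]

Now condition also on the outcomes of the individual tests, and suppose that fewer than $k$ lines through $v$ are spoiled. The outcomes of the line tests remain independent, with unchanged laws. An unspoiled line $\mathcal L$ contains at least $\hat J(\mathcal L,v)+1$ defective items. By Lemma~\ref{lem:channel}(c), each of its tests contributes a factor at most $1$ to $\E e^{\sigma_v}$. By Lemma~\ref{lem:channel}(a), each test of a spoiled line contributes at most $e^B$. Hence $\E e^{\sigma_v}\le e^{BkT}\le e^{\eta\tau}$, and by Markov's inequality (\ref{eq:score}) holds with probability at most $e^{-(1+\eta)\tau}$.

There are $O(\lambda)$ bundles. So the probability that some defective item is accepted is
\begin{equation}\label{eq:false}
O\bigl(\lambda e^{-(1+\eta)\tau}\bigr)=O(\delta e^{-\eta\tau})=o(\delta).
\end{equation}

\emph{Supply of accepted items.} Use the independent prior, and fix a bundle $v$. The limit of $\PP(X_v=0)$ is $1-p_0$ if $p_0>0$ and $e^{-\eta}$ if $p_0=0$. In both cases it is at least $(1-p_0)(1-\eta)$.

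Condition on $X_v=0$, and let $J_1,\dots,J_r$ be the numbers of defective items on the lines through $v$. They are independent and identically distributed. Their law converges in total variation to that of $G_\nu$ if $p_0>0$, and to $\Poi((s-1)\omega)$ if $p_0=0$. Either limit is stochastically dominated by $G_\nu$. The function $j\mapsto D_j\I\{j<h\}$ is nonincreasing with values in $[0,D_0]$, so its mean under the limit law is at least $\bar D$. Chebyshev's inequality and (\ref{eq:r}) show that
\[
\Sigma\triangleq\sum_{i=1}^rD_{J_i}\I\{J_i<h\}\ \ge\ \frac{r\bar D}{1+\eta}
\]
with probability at least $1-\eta-o(1)$.

By (\ref{eq:est}), w.h.p.\ $\hat X_w=\min\{X_w,h\}$ for all bundles $w$ on these lines. In that case the lines used in (\ref{eq:score}) are exactly those with $J_i<h$, and on each of them $\hat J=J_i$. Since $r$ and $h$ are fixed and $T\to\infty$, the law of large numbers gives $\sigma_v=T\Sigma+o_P(\tau)$. As $Tr\bar D/(1+\eta)\ge(1+3\eta)\tau$, the bundle is accepted with conditional probability at least $1-\eta-o(1)$.

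By (\ref{eq:sizes}), the expected number of accepted items is at least $(1-o(1))(1-\eta)^2L/x=(1-o(1))L/(1-\eta)$. Thus Lemma~\ref{lem:supply} applies with $\gamma=\eta$. With (\ref{eq:false}), it gives $P_e\le o(\delta)+e^{-2c\lambda}$. This is at most $\delta$ when $\delta\ge e^{-c\lambda}$ and $N$ is large.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:oneshot}: Lower Bound on the Error Probability}\label{sec:pf3}

Let $H=H(\uy)$ be any set-valued function of the outcomes, and let $f\ge0$. Then
\begin{equation}\label{eq:plant}
\E_{K-1}\Bigl[\I\{S\cap H=\emptyset\}\sum_{i\in H}\Lambda_i\,f(S\cup\{i\},\uy)\Bigr]\le\frac{N-K+1}{K}\,\E_K\bigl[\I\{|S\cap H|=1\}\,f(S,\uy)\bigr].
\end{equation}
To see this, bound the left side by $\binom N{K-1}^{-1}\sum P(\uy\mid S\cup\{i\})f(S\cup\{i\},\uy)$. The sum runs over $(\uy,S,i)$ with $|S|=K-1$, $S\cap H(\uy)=\emptyset$ and $i\in H(\uy)$. For each $\uy$, the map $(S,i)\mapsto S\cup\{i\}$ is a bijection onto the $K$-sets that meet $H(\uy)$ in exactly one item. Since $\binom NK/\binom N{K-1}=(N-K+1)/K$, we obtain (\ref{eq:plant}).

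The given decoder $A$ need not work well under $\PP_{K-1}$, so we build one that does. Pick $I\in[N]$ uniformly. For each test containing $I$, independently keep the outcome with probability $u$, and otherwise replace it by a fresh sample from $V_1$. Call the result $\uy'$, and put $A'\triangleq A(\uy')$. Under $\PP_{K-1}$, the event $I\notin S$ has probability at least $1-p$. Given this event, (\ref{eq:step}) shows that $(S\cup\{I\},\uy')$ has law $\PP_K$. Therefore
\begin{equation}\label{eq:aux}
\PP_{K-1}(S\cap A'=\emptyset)\ge(1-p)(1-P_e).
\end{equation}

Let $U$ be the sum of the $L$ smallest values among $\Lambda_i$, $i\notin S$, and write $A$ for $A(\uy)$. Taking $H=A$ and $f=1$ in (\ref{eq:plant}) gives
\[
\E_{K-1}\bigl[U\,\I\{S\cap A=\emptyset\}\bigr]\le\frac{N-K+1}{K}P_e .
\]
Next take $H=A'$ and $f(S,\uy)=\I\{S\cap A(\uy)\ne\emptyset\}$. The random choices in $A'$ can be drawn in advance, independently of $(S,\uy)$, so we apply (\ref{eq:plant}) for each of their values and average. Since $f$ is nondecreasing in $S$,
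\[
\E_{K-1}\bigl[U\,\I\{S\cap A'=\emptyset,\ S\cap A\ne\emptyset\}\bigr]\le\frac{N-K+1}{K}P_e .
\]
Adding the two bounds, we get $\E_{K-1}[U\,\I\{S\cap A'=\emptyset\}]\le2(N-K+1)P_e/K$.

If $N_z\le(1-\eta)L$, then at least $\eta L$ of the terms of $U$ are at least $e^{-z}$, so $U\ge\eta Le^{-z}$. Now (\ref{eq:oneshot}) follows from (\ref{eq:aux}) and $KL/(N-K+1)\ge\lambda/2$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:nec}: Necessary Number of Tests}\label{sec:pf4}

We work under $\PP_{K-1}$. Put $\tau=1$ in part (a) and $\tau=\log(\lambda/\delta)$ in part (b). In both parts $M=O(\lambda\tau)$, and hence $M/p=O(L\tau)$. Let $s_t$ be the size of pool $t$, and $J_t$ the number of defective items in it. The first four steps are common to both parts.

\emph{Step 1: An independent subset of the defective set.} Put $p^\circ=(1-K^{-1/4})p$, and let $S^\circ$ contain each item independently with probability $p^\circ$. Its size has mean $K-K^{3/4}$ and variance at most $K$. Since $K\ge\lambda\to\infty$, w.h.p.\ $|S^\circ|\le K-1$. In that case, form $S$ by adding uniformly chosen items until $|S|=K-1$. Otherwise draw $S$ afresh, uniformly. By symmetry $S$ is a uniform $(K-1)$-set, and the outcomes are generated from it. All comparisons of $S$ with $S^\circ$ below are made on the event $S^\circ\subseteq S$, which holds w.h.p. Let $J_t^\circ$ be the number of items of $S^\circ$ in pool $t$.

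\emph{Step 2: Large tests and heavy items.} Choose $R\to\infty$ so slowly that $R\le\lambda^{1/10}$ and $R^2|p^\circ-p_0|\to0$. Call test $t$ \emph{large} if $s_t>R/p$. For large $N$ we have $\E\theta^{J_t^\circ}\le\exp(-(1-\theta)ps_t/2)$. The function $w\mapsto we^{-(1-\theta)w/2}$ is bounded on $[0,\infty)$ and vanishes at infinity. Hence
\begin{equation}\label{eq:large}
\sum_ts_t\,\E\theta^{J_t^\circ}=O(L\tau),\qquad \sum_{t\text{ large}}s_t\,\E\theta^{J_t^\circ}=o(L\tau).
\end{equation}
Call an item \emph{heavy} if it lies in more than $\Delta\triangleq\sqrt\lambda\,\tau$ tests that are not large. There are at most $MR/(p\Delta)=o(L)$ heavy items. For each test that is not large, let $Q_t$ be its pool with the heavy items removed. Sums and products involving $Q_t$ range over those $t$ for which $Q_t$ is defined and nonempty.

\emph{Step 3: A variance estimate.} Let $d_i$ be the number of $t$ with $i\in Q_t$. Then $d_i\le\Delta$ and $\sum_id_i\le MR/p$, so
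\begin{equation}\label{eq:var}
\sum_ip^\circ\Bigl(\frac{d_iR}{p}\Bigr)^2\le\frac{\Delta MR^3}{p^2}=O\Bigl(\frac{R^3}{\sqrt\lambda}(L\tau)^2\Bigr)=o\bigl((L\tau)^2\bigr).
\end{equation}

\emph{Step 4: Limiting loads.} Put $\nu_t=|Q_t|p_0$ if $p_0>0$, and $\nu_t=|Q_t|p^\circ$ if $p_0=0$. Then $\nu_t\in\mathcal N$ and, uniformly in $t$,
\begin{gather}
\nu_t=(1+o(1))|Q_t|p=O(R),\qquad (1-p^\circ)^{|Q_t|-1}\le(1+o(1))\,a(\nu_t),\label{eq:load}\\
d_{\mathrm{TV}}\bigl(\Bin(|Q_t|-1,p^\circ),\,G_{\nu_t}\bigr)=o(1/R).\label{eq:tv}
\end{gather}
For $p_0>0$, these follow from $|Q_t|\,|p^\circ-p_0|=o(1/R)$. For $p_0=0$, we have $(1-p^\circ)^{|Q_t|}\le e^{-\nu_t}$, and Le Cam's inequality bounds the distance in (\ref{eq:tv}) by $|Q_t|(p^\circ)^2+p^\circ\le(R+1)p^\circ$.

\emph{Proof of part (a).} Here $u=0$. Generate the outcomes using independent bits $\xi_t$ of mean $\kappa$, independent of $(S,S^\circ)$, so that $Y_t$ is conclusive exactly when $J_t=0$ and $\xi_t=1$. Let $Z$ be the number of items that lie in some $Q_t$ with $\xi_t=1$ and $Q_t\cap S^\circ=\emptyset$. Put $z=\frac12\log\lambda$. We claim that
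\begin{equation}\label{eq:NzZ}
N_z\le Z+o_P(L).
\end{equation}
An item in a test with a conclusive outcome is counted by $Z$, or is heavy, or lies in a large clean pool. Since $\I\{J_t=0\}\le\theta^{J_t^\circ}$, Step~2 shows that there are $o_P(L)$ items of the last two kinds. Any other item $i\notin S$ has $\Lambda_i\ge v_{\min}^{m_i}$, where $m_i$ is the number of clean pools containing $i$, and $v_{\min}$ is the least positive value of $V_1$. So at most $z^{-1}\log(1/v_{\min})\sum_ts_t\I\{J_t=0\}$ of these items have $\Lambda_i<e^{-z}$. This is $o_P(L)$ by (\ref{eq:large}), which proves (\ref{eq:NzZ}).

Give item $i$ the profile $\unu^i=(\nu_t)_{t:\,i\in Q_t}$. By (\ref{eq:load}),
\[
\frac1N\sum_i\cost(\unu^i)=\frac1N\sum_t\frac{|Q_t|}{\nu_t}\le(1+o(1))\frac MK\le(1-\epsilon+o(1))\,\alpha\Psi(\alpha_0).
\]
By continuity of $\Psi$, we can fix $\eta\in(0,1/2)$ with $(1-2\eta)\Psi((1-2\eta)\alpha_0)>(1-\epsilon)\Psi(\alpha_0)$. For large $N$, the average cost is then less than $F((1-2\eta)\alpha)$. Applying the definition of $F$ to the profile of a uniformly chosen item gives
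\begin{equation}\label{eq:yield}
\sum_i\yld(\unu^i)\le(1-2\eta)\alpha N .
\end{equation}

Fix $i$. For the tests with $i\in Q_t$, the events $\{\xi_t=0\text{ or }(Q_t\setminus\{i\})\cap S^\circ\ne\emptyset\}$ are increasing in the indicators of $S^\circ$ and the bits $1-\xi_t$. By Harris's inequality, the probability that $i$ is counted by $Z$ is at most
\[
(1-p^\circ)\Bigl[1-\prod_{t:\,i\in Q_t}\bigl(1-\kappa(1-p^\circ)^{|Q_t|-1}\bigr)\Bigr]\le(1+o(1))(1-p)\yld(\unu^i).
\]
The last step is uniform in $i$. It uses (\ref{eq:load}) and the inequality $1-\prod(1-\zeta w_t)\ge\zeta\,[1-\prod(1-w_t)]$ for $\zeta,w_t\in[0,1]$, which holds because its left side is concave in $\zeta$. Since $(1-p)\alpha N=L$, (\ref{eq:yield}) gives $\E Z\le(1-2\eta+o(1))L$.

Changing whether $i\in S^\circ$ changes $Z$ by at most $d_iR/p$. Changing one $\xi_t$ changes it by at most $R/p$, and $M(R/p)^2=O(R^2L^2/\lambda)=o(L^2)$. By (\ref{eq:var}) and the Efron--Stein inequality, $\Var Z=o(L^2)$. With (\ref{eq:NzZ}), this shows that $N_z\le(1-\eta)L$ w.h.p. Theorem~\ref{thm:oneshot} now gives
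\[
1\ge P_e\ge\frac{\eta\sqrt\lambda}{4}\bigl[(1-p)(1-P_e)-o(1)\bigr],
\]
and so $P_e\to1$.

\emph{Proof of part (b).} Put $J_t'=|Q_t\cap S^\circ|$ and
\[
Z\triangleq\sum_t\bigl(|Q_t|-J_t'\bigr)D_{J_t'}.
\]
By (\ref{eq:load}), (\ref{eq:tv}) and $0\le D_j\le D_0$, the mean of the $t$th term is
\[
|Q_t|(1-p^\circ)\,\E D_{\Bin(|Q_t|-1,p^\circ)}\le(1+o(1))\frac{1-p}{p}\,\nu_t\bigl(\E D_{G_{\nu_t}}+o(1/R)\bigr)\le\frac{1-p}{p}\,(C+o(1)).
\]
Since $\lambda(1-p)/p=L$, we get $\E Z\le(1-\epsilon+o(1))L\tau$. Each term of $Z$ lies in $[0,D_0R/p]$, and item $i$ affects only $d_i$ terms. By (\ref{eq:var}) and the Efron--Stein inequality,
\begin{equation}\label{eq:Zb}
Z\le(1-\epsilon)L\tau+o_P(L\tau).
\end{equation}

For $i\notin S$ we have $-\log\Lambda_i=\sum_{t\ni i}\ell_{J_t}(Y_t)$, where the sum is over all tests containing $i$. Given $(S,S^\circ)$, this has mean $\mu_i\triangleq\sum_{t\ni i}D_{J_t}$. By Lemma~\ref{lem:channel}(b), its variance is at most $B\sum_{t\ni i}\theta^{J_t^\circ}$.

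Since $D_j$ is nonincreasing and $J_t\ge J_t^\circ\ge J_t'$,
\[
\sum_{i\notin S,\ i\text{ not heavy}}\mu_i\ \le\ Z+B\sum_{t\text{ large}}s_t\theta^{J_t^\circ}\ \le\ (1-\epsilon)L\tau+o_P(L\tau),
\]
by (\ref{eq:large}) and (\ref{eq:Zb}). As $1-\epsilon\le(1-\epsilon/2)^2$, at most $(1-\epsilon/2)L+o_P(L)$ items $i\notin S$ have $\mu_i>(1-\epsilon/2)\tau$. This count includes the heavy items.

By Chebyshev's inequality and (\ref{eq:large}), the number of $i\notin S$ with $-\log\Lambda_i>\mu_i+\epsilon\tau/4$ has expectation, on the event $S^\circ\subseteq S$, at most
\[
\frac{16B}{\epsilon^2\tau^2}\sum_ts_t\,\E\theta^{J_t^\circ}=O(L/\tau)=o(L).
\]
Take $z=(1-\epsilon/4)\tau$ and $\eta=\epsilon/4$. The two counts show that $N_z\le(1-\eta)L$ w.h.p. Since $\lambda e^{-z}=\delta e^{\epsilon\tau/4}$, Theorem~\ref{thm:oneshot} gives
\[
P_e\ge\frac{\epsilon}{16}\,\delta\,e^{\epsilon\tau/4}\bigl[(1-p)(1-P_e)-o(1)\bigr].
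\]
Suppose that $P_e\le\delta$ along a subsequence. There the bracket is bounded away from zero, while $\tau\to\infty$. So the right side eventually exceeds $\delta$, a contradiction.\hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}

We have found the first-order asymptotics of the optimal number of nonadaptive tests for finding $L$ non-defective items, throughout the regime (\ref{eq:regime}) and for all channels of the form (\ref{eq:model}). The order is $\lambda$ if some outcome can prove a pool clean, and $\lambda\log(\lambda/\delta)$ otherwise. In both cases the optimum is attained by bundling the items and testing the lines of arrays of bounded size.

The results do not cover $\alpha_0=1$, which includes exact recovery, or bounded $\lambda$. They also leave open the exact constant when $\log(1/\delta)$ is proportional to $\lambda$, and the threshold under dilution when the design must be i.i.d.\ Bernoulli. Finally, our arrays grow as $\epsilon\to0$, so we make no claim about performance at small $N$.

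\appendix

\subsection{Proof of Lemma~\ref{lem:F}}

(a) Repeating one load many times gives yields arbitrarily close to $1$, so $F$ is finite. Mixing random profiles shows that $F$ is convex, and the empty profile gives $F(0)=0$. Hence $\Psi$ is nondecreasing and continuous on $(0,1)$. The maximizer $\nu_*$ exists because $a(\nu)$ decays exponentially, and it equals $1$ if $p_0=0$. Every profile satisfies
\[
\yld(\unu)\le\kappa\sum_ja(\nu_j)\le\kappa\nu_*a(\nu_*)\cost(\unu).
\]
Mixtures of the profile $(\nu_*)$ and the empty profile attain equality for every mean yield up to $\kappa a(\nu_*)$. This gives the stated value, and with it positivity and continuity at $0$.

(b) Here $a(\nu)=e^{-\nu}$. Suppose that a profile contains a load $\nu>1$. Replace that load by $1$ with probability $1/\nu$, and delete it otherwise. The mean cost is unchanged. The mean yield does not fall, because the yield is affine and nondecreasing in $a(\nu)$, and $e^{-1}/\nu\ge e^{-\nu}$. So we may assume that all loads are at most $1$.

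Let $\varphi(w)=-\log(1-\kappa e^{-1/w})$, so that $-\log(1-\yld(\unu))=\sum_j\varphi(1/\nu_j)$. We have $\varphi'(1/\nu)=\kappa\nu^2/(e^\nu-\kappa)$. This is nondecreasing in $\nu\in(0,1]$, since $(2-\nu)e^\nu\ge2\ge2\kappa$ there. Thus $\varphi$ is concave on $[1,\infty)$. Replacing the numbers $1/\nu_j$ by their average therefore keeps the cost and does not lower the yield.

So it suffices to mix profiles with equal loads. A profile of $r$ loads $\nu$ has cost $r/\nu$ and yield $x=1-(1-\kappa e^{-\nu})^r$, and solving for $\nu$ gives the stated curve. Any excess mean yield can be removed by mixing with the empty profile.

(c) The function $\log w\cdot\log(1-w)$ on $(0,1)$ is largest at $w=1/2$. With $w=e^{-\nu}$, this gives $-\log(1-e^{-\nu})\le(\log2)^2/\nu$. Hence $-\log(1-\yld(\unu))\le(\log2)^2\cost(\unu)$ for every profile, and Jensen's inequality gives the bound. The profile of $r$ loads equal to $\log2$ attains it.\hfill$\blacksquare$

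\subsection{Proof of Lemma~\ref{lem:channel}}

(a) If $u>0$, then $W_{j+1}\ge uW_j$, so $\ell_j\le\log(1/u)$. If $u=0$, then $W_j=V_1$ for $j\ge1$, and $\ell_0$ is bounded above because $\kappa=0$ and $\mathcal Y$ is finite.

(b) By (\ref{eq:step}), a single Markov kernel maps $W_j$ to $W_{j+1}$ for all $j$. The data processing inequality gives $D_{j+1}\le D_j$. The other bounds are immediate if $u=0$ or $j=0$, so let $u>0$ and $j\ge1$. If $V_1(y)>0$, then $W_j(y)$ and $W_{j+1}(y)$ are both at least $(1-u)V_1(y)$ and differ by at most $u^j$. Hence $|\ell_j(y)|=O(u^j)$. If $V_1(y)=0<V_0(y)$, then $\ell_j(y)=\log(1/u)$ and $W_j(y)\le u^j$. So $\E_{W_j}|\ell_j|$ and $\E_{W_j}\ell_j^2$ are both $O(u^j)$.

(c) We have $\E_{W_{j+1}}e^{\ell_j}=1$, and $\E_{W_j}e^{\ell_j}\ge e^{D_j}\ge1$ by Jensen's inequality. Then (\ref{eq:step}) forces $\E_{V_1}e^{\ell_j}\le1$. For $k\ge j+1$, the law $W_k$ is a mixture of $W_{j+1}$ and $V_1$, which proves the claim.

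Finally, $W_0\ne W_1$, so $D_0>0$ and $C>0$. By (b), $\E D_{G_\nu}\le Be^{-(1-\theta)(\nu-p_0)}$, so $C<\infty$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:supply}}

Let $m$ be the largest number of bundles in a block. Under the independent prior, the numbers of accepted items in different blocks are independent. The squares of the block sizes, measured in items, sum to at most $nmb$. By Hoeffding's inequality and (\ref{eq:sizes}), fewer than $L$ items are accepted with probability at most
\[
\exp\Bigl(-\frac{2\gamma^2L^2}{nmb}\Bigr)=\exp\Bigl(-(1+o(1))\frac{2\gamma^2x(1-p_0)^2}{m\omega}\,\lambda\Bigr).
\]

The tests depend on $S$ only through $S\cap[n]$, and $\PP_K$ is the independent prior conditioned on $|S|=K$. For $S_0\subseteq[n]$, the probability of $S\cap[n]=S_0$ under $\PP_K$ is therefore its probability under the independent prior multiplied by
\begin{equation}\label{eq:ratio}
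\frac{\PP(\Bin(N-n,p)=K-|S_0|)}{\PP(\Bin(N,p)=K)}.
\end{equation}
Since $K=Np$, the denominator is at least $(8Np(1-p))^{-1/2}$ \cite[Lemma~17.5.1]{CT}. For $|t|\le\pi$, the characteristic function of a Bernoulli variable of mean $p$ has modulus
\[
\bigl(1-4p(1-p)\sin^2(t/2)\bigr)^{1/2}\le e^{-2p(1-p)t^2/\pi^2}.
\]
By Fourier inversion, the numerator is at most
\[
\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2(N-n)p(1-p)t^2/\pi^2}\,dt=\sqrt{\frac{\pi}{8(N-n)p(1-p)}} .
\]
So (\ref{eq:ratio}) is at most $\sqrt{\pi N/(N-n)}$, which is bounded because $n/N\to\alpha_0/x<1$. The lemma follows with $c=\gamma^2x(1-p_0)^2/(2m\omega)$.\hfill$\blacksquare$

\end{document}
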